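\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{The Communication Cost of Exact Bayesian Structure Discovery\\ with Distributed Local Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The edge posteriors of a Bayesian network on $n$ nodes are functions of $n2^{n-1}$ local scores when the in-degree is unrestricted and the prior is order modular. The parallel algorithm of Chen, Tian, Nikolova and Aluru spreads these scores over $p$ processors and exchanges $\Theta(n2^n\log p)$ words, mostly inside zeta transforms. We determine how far this can be reduced. We treat the scores as independent real inputs, divided among the processors evenly up to a constant factor, and allow a word to be any smooth function of what its sender knows. If each score is evaluated once and $n\le p\le 2^{\sqrt n/\log n}$, then $\Theta(2^n\log n)$ words are necessary and sufficient. The upper bound is attained in $O(n^22^n/p)$ time and $O(n2^n/p)$ space per processor by an algorithm that never assembles the zeta transforms. The lower bound permits unlimited local computation. In the same range of $p$, a constant factor more score evaluations lowers the optimum to $\Theta(2^n)$ and no further. Without repeated evaluations, the optimum rises to $\Theta(n2^n)$ once $p\ge n^{6\sqrt n}$. For generic order priors, we also obtain tight bounds under every in-degree restriction when each score is evaluated once.
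\end{abstract}

\section{Introduction}

A Bayesian network (BN) describes a joint distribution by a directed acyclic graph (DAG) on its variables. When the DAG is unknown, one may search for a single best graph, which is called \emph{structure learning}. One may also average over all graphs to find the posterior probability of each edge, which is called \emph{structure discovery}. This paper concerns the second problem.

Exact methods for both problems start from a table of \emph{local scores}, one for each node and each permitted parent set. With $n$ nodes and in-degree at most $d$, the table has
\[
M=n\sum_{h=0}^{d}\binom{n-1}{h}
\]
entries. Dynamic programming (DP) over the subsets of the nodes finds an optimal network even without an in-degree restriction \citep{silander2006}. Under order modular priors \citep{friedman2003}, a related DP gives all edge posteriors \citep{koivisto2004,koivisto2006}. Its expensive steps are $2n$ \emph{zeta transforms}, which sum a table over all subsets or all supersets of each set.

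For large $d$ the score table soon outgrows one machine. Each entry must also be computed from the data, so one would like to evaluate it only once. A distributed memory computer addresses both difficulties by giving every processor a share of the table. The processors must then communicate. We measure this cost by the total number of words they send.

Several ways to parallelize these DP algorithms are known. \citet{parviainen2010} split the sum over orders into independent subproblems, at the price of repeated work. Trade-offs of this kind have recently been improved for permutation problems \citep{ameli2026,dallant2026,andoni2026}. For structure learning, \citet{tamada2011} use redundant computation to reduce communication, while \citet{nikolova2013} map the subset lattice to a hypercube without redundancy. \citet{chen2014} carried the hypercube mapping over to structure discovery by parallelizing both zeta transforms. Their algorithm, ParaREBEL, is analyzed for constant $d$ but is defined for every $d$. Without an in-degree restriction, each transform sends $\Theta(2^n)$ words along each of the $\log p$ dimensions of the hypercube. The total is $\Theta(n2^n\log p)$.

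Less is known about lower bounds. \citet{jain2020} prove an I/O bound of order $2^n/n$ for the subset DP with small memory, and their method extends to parallel machines. It assumes a fixed computation graph and no recomputation. \citet{blake2016} use ranks of submatrices to bound the communication inside circuits for polar encoding, which is a zeta transform over $\mathbb F_2$. Neither approach bounds the cost of the posteriors themselves. The output consists of only $n(n-1)$ numbers, and an algorithm is under no obligation to compute any zeta transform. We know of no earlier communication lower bound for structure discovery that is independent of the algorithm.

In this paper we prove such bounds and match them. In our model the scores are independent real inputs, each processor evaluates $O(M/p)$ of them, and messages depend smoothly on the scores on some open set of inputs. Suppose first that $d=n-1$ and $n\le p\le2^{\sqrt n/\log n}$. For every positive order prior, including the uniform one, the optimal number of words is
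\[
\begin{array}{ll}
\Theta(2^n\log n)&\text{if each score is evaluated once,}\\[2pt]
\Theta(2^n\log(1/\eps))&\text{with $(1+\eps)M$ evaluations, where $1/n\le\eps\le1/2$,}\\[2pt]
\Theta(2^n)&\text{with $O(M)$ evaluations.}
\end{array}
\]
Our algorithm attains these bounds within the asymptotic time and space of ParaREBEL. In the first case it sends fewer words by a factor of order $n\log p/\log n\ge n$. It does so by leaving each zeta transform as an unevaluated sum of pieces on different processors. This is necessary, since explicit transforms with distributed output cost $\Omega(n2^n)$ words. The restriction on $p$ is also nearly necessary: with one evaluation per score and $p\ge n^{6\sqrt n}$, every algorithm sends $\Omega(n2^n)$ words.

For smaller $d$ our lower bounds on the posteriors require a generic order prior. With one evaluation per score and $n\le p\le\min\{M,2^{\sqrt n/\log n}\}$, the optimum is then
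\[
\Theta\bigl(2^n\log(1+M/2^n)\bigr)\qquad\text{for every }d.
\]
When $M\le2^n$ this equals $\Theta(M)$, and it is attained by sending all scores to one processor. We claim no speedup in that range.

The paper proceeds as follows. Section 2 recalls the DP and defines the model. Section 3 gives the parallel algorithm and its analysis. Section 4 proves the lower bounds and collects the results in Theorem~\ref{thm:main}. Section 5 discusses their limits.

\section{Exact Bayesian Structure Discovery with Distributed Scores}

Let $V=\{1,\dots,n\}$ and $1\le d\le n-1$. We write $S+i$ and $S-i$ for adding and removing an element, and $[\cdot]$ for the indicator of a statement. The symbol $\log$ denotes the binary logarithm. Throughout, $n$ is sufficiently large.

\subsection{Posterior Probabilities of Edges}

The input is a positive score $B_i(G)$ for each $i\in V$ and each $G\subseteq V-i$ with $|G|\le d$. It is the local marginal likelihood times the prior weight of the parent set $G$. We put $B_i(G)=0$ for all other $G\subseteq V$. The \emph{order prior} consists of positive numbers $q_i(S)$, $S\subseteq V-i$, which all processors know at no cost. Define
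\begin{equation}\label{eq:Z}
A_i(S)=q_i(S)\sum_{G\subseteq S}B_i(G),\qquad Z=\sum_{\prec}\prod_{i\in V}A_i(L_i).
\end{equation}
Here $\prec$ ranges over the linear orders of $V$, and $L_i$ is the set of predecessors of $i$. The sum in $A_i$ is the zeta transform of $B_i$. Let $Z_{uv}$ be obtained from $Z$ by setting $B_v(G)=0$ whenever $u\notin G$. The posterior probability of the edge $u\to v$ is $Z_{uv}/Z$.

\citet{koivisto2006} evaluates these sums by the recursions
\begin{equation}\label{eq:FR}
F(S)=\sum_{i\in S}F(S-i)A_i(S-i),\qquad R(S)=\sum_{i\notin S}A_i(S)R(S+i),
\end{equation}
with $F(\emptyset)=R(V)=1$. (We index $R$ by the complement of its usual argument.) Then $Z=F(V)$ and
\begin{equation}\label{eq:edge}
Z_{uv}=\sum_{G\ni u}B_v(G)\sum_{S\supseteq G+v}F(S-v)\,q_v(S-v)\,R(S).
\end{equation}

\subsection{Model of Communication}

There are $p$ processors, and any of them may send a word, that is, a real number, to any other. A processor learns about the input only by evaluating scores and by receiving words.

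\begin{definition}\label{def:regular}
An algorithm for the edge posteriors is \emph{regular} if the following holds on some nonempty open set of positive score vectors. Processor $r$ evaluates a fixed set $E_r$ of scores. The sequence of senders and receivers is fixed. Each word is a twice continuously differentiable function of its sender's scores and of the words its sender has received. Each posterior is output by a fixed processor as a function of the same kind. We write $W$ for the number of words sent on this open set.
\end{definition}

Every deterministic algorithm of bounded running time that uses $+,-,\times,\div$ and comparisons is regular, because it follows a single branch near a generic input. Local time and memory are unrestricted.

Every score has to be evaluated somewhere. Indeed, the posterior of $j\to i$ lies strictly between $0$ and $1$, and it tends to $[j\in G]$ as $B_i(G)\to\infty$. Being a rational function, it therefore depends on $B_i(G)$ on every open set.

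\begin{definition}
An algorithm is \emph{$\gamma$-balanced} if $|E_r|\le\gamma M/p$ for all $r$. It has \emph{redundancy $\eps$} if $\sum_r|E_r|\le(1+\eps)M$. The order prior is \emph{admissible} if $d=n-1$ or if the numbers $q_i(S)$ are algebraically independent over $\mathbb Q$.
\end{definition}

With redundancy $\eps$, at most $\eps M$ scores are evaluated more than once. For each $d$, almost every order prior is admissible. With the convention $1/0=\infty$, we set
\[
N=\min\{M,2^n\},\qquad \Lambda=\min\{M/N,\,1/\eps\}.
\]
For $0\le\eps\le1$ we have $1\le\Lambda\le n$.

\subsection{Monotone Families}

A family of subsets of a ground set is an \emph{up-set} if it is closed under taking supersets, and a \emph{down-set} if it is closed under taking subsets. Its \emph{density} $\mu$ is the fraction of all subsets that it contains. More generally, $\mu_\eta$ is the probability that it contains a random set which includes each element independently with probability $\eta$. We use two known inequalities. If $\cS,\cS'$ are both up-sets or both down-sets, then
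\begin{equation}\label{eq:harris}
\mu(\cS\cap\cS')\ge\mu(\cS)\mu(\cS')
\end{equation}
\citep{harris1960,kleitman1966}. If $\cU$ is an up-set, $0<\eta<1$ and $c\ge1$, then
\begin{equation}\label{eq:bias}
\mu_{\eta^c}(\cU)\le\mu_\eta(\cU)^c
\end{equation}
\citep[Theorem 2.38]{grimmett1999}.

\section{Parallel Algorithm}

Each subset $S$ carries up to $n$ values $A_i(S)$, but only the two values $F(S)$ and $R(S)$. It should therefore be cheaper to move $F$ and $R$ to the scores than to assemble $A$. The recursions \eqref{eq:FR} allow this, since each step is linear in $A$. The difficulty is to arrange that a typical set $S$ interacts with few processors, although $A_i(S)$ depends on the scores of all subsets of $S$.

In this section we assume $M\ge2^n$, $n\le p\le2^{\sqrt n/\log n}$ and $0\le\eps\le1$. Put
\[
\lambda=\max\{1,\ln\Lambda\},\qquad k=\lceil\log(n^2p)\rceil,\qquad m=\lceil4k^2\ln n\rceil.
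\]
Then $\lambda\le\ln n$ and $m=O(n/\log n)$. Fix $J\subseteq V$ with $|J|=m$. We call $S\cap J$ the \emph{trace} of $S$, and $S\setminus J$ its \emph{outer part}. Densities in this section refer to the ground set $J$. Let $\omega$ be the distribution of the trace of $G$ when $B_i(G)$ is drawn uniformly from the $M$ scores. At most $n2^{n-m}$ scores have a given trace, so $\omega\le n\mu$.

\subsection{Splitting the Zeta Transform}

For $K\subseteq J$ with $|K|=k$, the \emph{up-cell} with key $K$ is $\{s\subseteq J:K\subseteq s\}$. The \emph{down-cell} with key $K$ is $\{s\subseteq J:K\cap s=\emptyset\}$. Consider a sequence $\cC_1,\dots,\cC_{\ell-1}$ of such cells, followed by a last cell $\cC_\ell=2^J$. Define
\begin{align*}
\cI_t&=\{g\in\cC_t: g\text{ lies in no earlier up-cell}\},\\
\cH_t&=\{s\in\cC_t: s\text{ lies in no earlier down-cell}\},\\
\cH_t^+&=\cH_t\cup\{s\in\cC_t: s+i\in\cH_t\text{ for some }i\in J\}.
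\end{align*}

\begin{lemma}\label{lem:split}
For all $g\subseteq s\subseteq J$ there is exactly one $t$ with $g\in\cI_t$ and $s\in\cH_t$.
\end{lemma}
\begin{proof}
An up-cell contains both sets exactly when it contains $g$. A down-cell contains both exactly when it contains $s$. Hence the condition says that $\cC_t$ is the first cell containing both. The last cell ensures that there is one.
\end{proof}

Thus the inclusion relation splits into blocks $\cI_t\times\cH_t$. We next choose the cells so that the blocks are small and overlap little. The cells are modeled on the tribes of \citet{benor1985}, with random overlapping keys as in \citet{talagrand1996}.

\begin{lemma}\label{lem:cells}
There is a sequence of $\ell=O(k4^k)$ cells such that
\begin{enumerate}
\item[(a)] $\mu(\cI_t)$ and $\mu(\cH_t^+)$ are $O(2^{-k})$ for every $t$;
\item[(b)] $\sum_t\mu(\cI_t)=O(1)$ and $\sum_t\mu(\cH_t^+)=O(\lambda)$;
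\item[(c)] $\sum_t\omega(\cI_t)\le1+e^{-\lambda}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $\ell_0=\lceil C\lambda2^k\rceil$ up-cells, where $C$ is a large absolute constant. Follow them by $2k4^k$ pairs, each consisting of an up-cell and then a down-cell, and finally by $2^J$. Choose all keys independently and uniformly.

Call $s\subseteq J$ \emph{moderate} if $m/3\le|s|\le2m/3$. By Hoeffding's inequality, the other sets have density at most $2e^{-m/18}$. They contribute at most $2n\ell e^{-m/18}\le4^{-k}$ to each quantity in the lemma.

Fix a moderate $s$ and put $\tau=k\bigl||s|-m/2\bigr|/m$. Let
\[
\pi_1=\binom{|s|}{k}\Big/\binom mk,\qquad
\pi_2=\binom{m-|s|}{k}\Big/\binom mk,\qquad
\pi_3=\binom{m-|s|-k}{k}\Big/\binom mk.
\]
A random up-cell contains $s$ with probability $\pi_1$, and a random down-cell does so with probability $\pi_2$. Given one down-cell containing $s$, a new down-cell contains $s$ and has a key disjoint from the given key with probability $\pi_3$. Each $\pi_h$ is a product of $k$ factors lying between $\frac12(1-2\tau/k-4k/m)\ge\frac14$ and $\frac12(1+2\tau/k)$. Using $1-x\ge e^{-2x}$ for $0\le x\le\frac12$, we get
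\[
\max\{4^{-k},\,2^{-k-1}e^{-4\tau}\}\le\pi_h\le2^{-k}e^{2\tau}\qquad(h=1,2,3).
\]

The set $s$ belongs to $\cI_t$ for exactly one $t$ that does not index a down-cell. It also belongs to $\cI_t$ for each down-cell that contains it and precedes its first up-cell. The expected number of these extra memberships is at most
\begin{equation}\label{eq:extra}
(1-\pi_1)^{\ell_0}\pi_2/\pi_1\le2e^{6\tau}\exp(-C\lambda e^{-4\tau}/2).
\end{equation}

If $s\in\cH_t^+$, then the keys of the earlier down-cells containing $s$, if there are any, have a common element. In particular, no two of them are disjoint. The expected number of pairs until two disjoint such keys appear is at most $1/\pi_2+1/\pi_3$. By Wald's identity, the expected number of $t$ with $s\in\cH_t^+$ is at most
\begin{equation}\label{eq:heads}
\ell_0\pi_1+(\pi_1+\pi_2)(1/\pi_2+1/\pi_3)+1=O(\lambda e^{6\tau}).
\end{equation}
For the last cell, $\pi_h\ge4^{-k}$ gives $\Pr(s\in\cI_\ell)\le e^{-k}$. Considering the two halves of the list of pairs separately gives $\Pr(s\in\cH_\ell^+)\le2e^{-k}$.

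Now average over $s$. Under $\mu$, Hoeffding's bounds give $\mathbb E e^{12\tau}\le2e^{18k^2/m}=O(1)$ and $\Pr(\tau>1)\le2n^{-8}$. By \eqref{eq:extra} and \eqref{eq:heads}, both bounds in (b) hold in expectation. By the Cauchy--Schwarz inequality and $\omega\le n\mu$, the sets with $\tau>1$ contribute $O(n^{-3})$ to the $\omega$-average of \eqref{eq:extra}. The sets with $\tau\le1$ contribute at most $e^{-\lambda}/20$ if $C$ is large. Since $e^{-\lambda}\ge1/n$, the nonnegative quantity $\sum_t\omega(\cI_t)-1$ has expectation at most $e^{-\lambda}/10$.

Apply Markov's inequality to this quantity, to the two sums in (b), and to $\mu(\cI_\ell)$ and $\mu(\cH_\ell^+)$. With probability at least $1/2$, none of the five exceeds ten times its expectation. Finally, (a) holds for $t<\ell$ because $\mu(\cC_t)=2^{-k}$.
\end{proof}

The sequence does not depend on the scores. It can be sampled, checked and tabulated in expected time $2^{O(m)}=2^{o(n)}$, and we regard it as fixed.

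Each block can be applied in time nearly proportional to its side lengths. This is the trimmed summation technique of \citet{bjorklund2009,bjorklund2010}; we include the argument.

\begin{lemma}\label{lem:trim}
The matrix $([g\subseteq s])_{s\in\cH_t,\,g\in\cI_t}$ and its transpose can each be applied to a vector in $O(m(|\cI_t|+|\cH_t|))$ operations.
\end{lemma}
\begin{proof}
Identify $\cC_t$ with the subset lattice of its free coordinates, and take complements there. Both $\cI_t$ and $\{\bar s:s\in\cH_t\}$ are down-sets. For a vector $a$ supported on $\cI_t$,
\[
\sum_{g\subseteq s}a(g)=\sum_{h\subseteq\bar s}(-1)^{|h|}\sum_{g\supseteq h}a(g).
\]
Compute the inner sums one coordinate at a time. All values outside $\cI_t$ stay zero. Compute the outer sums in the same way. This reads only entries of the second down-set. For the transpose, exchange the two down-sets.
\end{proof}

\subsection{Computing $F$, $R$ and the Posteriors}

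We create one \emph{task} for each cell. Task $t$ holds the scores $B_i(G)$ whose set $G$ has trace in $\cI_t$. Its \emph{arcs} are the pairs $(S-i,S)$ such that $i\in S$, the trace of $S$ is in $\cH_t$, and the trace of $S-i$ is in $\cC_t$. Both ends of such an arc have trace in $\cH_t^+$. Task $t$ gives the arc the weight
\[
A_i^t(S-i)=q_i(S-i)\sum_{G\subseteq S:\ G\cap J\in\cI_t}B_i(G).
\]
A nonzero term has $G\subseteq S-i\subseteq S$. A cell that contains the traces of $G$ and $S$ therefore contains that of $S-i$. Hence Lemma~\ref{lem:split} gives
\begin{equation}\label{eq:pieces}
A_i(S-i)=\sum_{t:\ (S-i,S)\text{ is an arc of }t}A_i^t(S-i).
\end{equation}

The algorithm never forms this sum. Instead, every set $S$ has an \emph{owner}, a processor determined by its outer part. The outer parts of each size are dealt evenly to the processors. Each task sums $F(S-i)A_i^t(S-i)$ over its arcs into $S$ and sends this one number to the owner of $S$. The owner adds what it receives and obtains $F(S)$, by \eqref{eq:FR} and \eqref{eq:pieces}. It sends $F(S)$ to every task $t$ with $S\cap J\in\cH_t^+$. The function $R$ is computed in the same way from the arcs out of $S$.

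Task $t$ now knows $F$ and $R$ at the ends of its arcs. For each of its scores $B_v(G)$ it computes
\[
\Gamma_v^t(G)=\sum_{S\supseteq G:\ (S-v,S)\text{ is an arc of }t}F(S-v)\,q_v(S-v)\,R(S).
\]
The reasoning that gave \eqref{eq:pieces} turns \eqref{eq:edge} into
\begin{equation}\label{eq:final}
Z_{uv}=\sum_t\ \sum_{G\ni u:\ G\cap J\in\cI_t}B_v(G)\Gamma_v^t(G).
\end{equation}

\subsection{Overall Algorithm}

Let $\cS$ be the family of traces that lie in more than one $\cI_t$. We call a score with such a trace \emph{shared}. By Lemma~\ref{lem:cells}(c), $\sum_t\omega(\cI_t\cap\cS)\le2e^{-\lambda}$. Give task $t$ the load
\[
\omega(\cI_t)+\mu(\cI_t)+\mu(\cH_t^+)/\lambda+e^\lambda\omega(\cI_t\cap\cS).
\]
The loads sum to $O(1)$, and each is $O(n^22^{-k})=O(1/p)$. Assign the tasks one by one to a least loaded processor. Every processor then has load $O(1/p)$. Algorithm~\ref{alg} lists the steps.

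\begin{algorithm}[ht]
\caption{All edge posteriors from unassembled zeta transforms}\label{alg}
\begin{algorithmic}[1]
\State If $\eps\ge2^n/M$, each task evaluates all its scores. Otherwise each score is evaluated by its first task, and a shared score $B_i(G)$ reaches its other tasks through the owner of $G$.
\State Each task $t$ computes, for every $i\in V$ and every trace in $\cI_t$, the zeta transform of $B_i$ over the outer part.
\For{$h=0,\dots,n-m$}
\State Each task obtains from Lemma~\ref{lem:trim} the weights of its arcs into sets with $|S\setminus J|=h$.
\State Tasks and owners compute $F$ on these sets, in order of increasing $|S\cap J|$.
\EndFor
\State Compute $R$ in the reverse order, recomputing the arc weights as they are needed.
\State Each task computes all $\Gamma_v^t$ by the transposed block, followed by superset sums over the outer part.
\State Each processor sends its part of \eqref{eq:final}, for all $u\ne v$, to the owner of $V$, which outputs $Z_{uv}/F(V)$.
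\end{algorithmic}
\end{algorithm}

\subsection{Time, Space and Communication Complexity}

We charge one time unit for an arithmetic operation, a score evaluation, or a word sent or received. In each round we charge the busiest processor. Index tables, rounding in the assignment of owners, and line 9 cost $2^{o(n)}$. This is negligible because $2^n/p=2^{n-o(n)}$.

By the load bound, each processor holds $O(M/p)$ scores. Note that $e^{-\lambda}\le\max\{\eps,2^n/M\}$. In the first case of line 1, Lemma~\ref{lem:cells}(c) bounds the number of evaluations by $(1+\eps)M$. In the second case each score is evaluated once, and the tasks of one processor send and receive $O(e^{-\lambda}M/p)=O(2^n/p)$ words. The same bound holds for the owners, since the traffic caused by an outer part depends only on its size.

In the two recursions, task $t$ exchanges at most four words for each set with trace in $\cH_t^+$. This amounts to $O(\lambda2^n/p)$ words per processor, both for its tasks and as an owner.

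Line 2, the superset sums in line 8, and the local sums in \eqref{eq:final} take $O(n^22^n\mu(\cI_t))$ operations for task $t$. This is $O(n^22^n/p)$ per processor. Put $b_h=2^m\binom{n-m}{h}$, so that $\sum_hb_h=2^n$. Line 4 takes time $O(nm\lambda b_h/p)$. Line 5 has $O(m)$ rounds, each taking time $O(n\lambda b_h/p)$. Line 7 and the blocks in line 8 obey the same bounds. Since $m\lambda=O(n)$, the total time is $O(n^22^n/p)$.

The tables indexed by traces in $\cI_t$ occupy $O(n2^n/p)$ words per processor. The copies of $F$ and $R$ occupy $O(\lambda2^n/p)$ words. Arc weights are kept for at most two values of $h$ at a time. As $b_h=O(2^n/\sqrt n)$, they also fit in $O(n2^n/p)$ words. We have proved the following.

\begin{theorem}\label{thm:upper}
Let $M\ge2^n$, $n\le p\le2^{\sqrt n/\log n}$ and $0\le\eps\le1$. For every order prior, Algorithm~\ref{alg} computes all edge posteriors. It is regular, has redundancy $\eps$, and is $\gamma_0$-balanced for an absolute constant $\gamma_0\ge2$. It runs in time $O(n^22^n/p)$. Each processor uses space $O(n2^n/p)$ and sends and receives $O(2^n\log(1+\Lambda)/p)$ words.
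\end{theorem}

\section{Lower Bounds}

We first bound the cost of explicit zeta transforms, which shows the main idea in a simple setting. We then turn to algorithms that output only the posteriors.

\subsection{Explicit Zeta Transforms}

For families $\cS,\cG$ on a common ground set, let $\rk(\cS,\cG)$ be the rank of $([G\subseteq S])_{S\in\cS,\,G\in\cG}$. The \emph{binary order} sorts sets $G$ by $\sum_{h\in G}2^h$. The next lemma is the familiar fact that standard monomials form a down-set \citep[see][]{anstee2002}. It was combined with a correlation inequality by \citet{nie2015} to bound Hilbert functions.

\begin{lemma}\label{lem:std}
For every $\cS$ there is a down-set $\cD(\cS)$ of size $|\cS|$ such that $\rk(\cS,\cG)\ge|\cG\cap\cD(\cS)|$ for all $\cG$. For every $\cG$ there is an up-set $\cU(\cG)$ of size $|\cG|$ such that $\rk(\cU(\cG),\cG)=|\cG|$.
\end{lemma}
\begin{proof}
The full inclusion matrix is invertible, so the columns $c_G=([G\subseteq S])_{S\in\cS}$ span $\mathbb R^{\cS}$. Let $\cD(\cS)$ consist of the sets $G$ for which $c_G$ is not a combination of columns earlier in the binary order. These columns form a basis. Suppose $c_G$ is a combination of earlier columns $c_{G'}$, and let $h\notin G$. Multiplying entrywise by $c_{\{h\}}$ expresses $c_{G+h}$ through the columns $c_{G'\cup\{h\}}$, all of which precede it. Hence $\cD(\cS)$ is a down-set. The second claim follows by taking complements, since $G\subseteq S$ exactly when $\bar S\subseteq\bar G$.
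\end{proof}

\begin{theorem}\label{thm:explicit}
Let $d$ and the order prior be arbitrary. Suppose a regular algorithm with redundancy $\eps$ also outputs each $A_i(S)$ at a designated processor, and no processor is designated for more than half of any table $A_i$. Then $W\ge(\frac14-\eps)M$.
\end{theorem}
\begin{proof}
Let $X_{r,i}$ be the family of $G$ such that only processor $r$ evaluates $B_i(G)$. Let $\cS_{r,i}$ index the entries of $A_i$ that are not designated to $r$. The private scores of $r$ affect the other processors only through the words that $r$ sends. By the chain rule, the number of these words is at least the rank of the Jacobian of the other processors' entries with respect to those scores. This rank is
\[
\sum_i\rk(\cS_{r,i},X_{r,i})\ge\sum_i|X_{r,i}\cap\cD(\cS_{r,i})|.
\]
For fixed $i$, the numbers $1-\mu(\cS_{r,i})$ are at most $1/2$ and sum to $1$. We have $1-x\ge4^{-x}$ for $0\le x\le1/2$, and the permitted parent sets form a down-set. By \eqref{eq:harris}, at least a quarter of the permitted parent sets of $i$ lie in $\bigcap_r\cD(\cS_{r,i})$. This gives $M/4$ scores. Each is counted above for some $r$, unless it is evaluated more than once.
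\end{proof}

\subsection{From Communication to Rank}

Divide the processors into two sides, and let $w$ be the number of words that cross between them. Let $X$ be a set of scores evaluated only on the first side, and $Y$ a set evaluated only on the second. Write $\nabla^2f$ for the $X\times Y$ matrix of mixed second derivatives of $f$. The following bound is due to \citet{abelson1980}.

\begin{lemma}\label{lem:abelson}
Every output $f$ satisfies $\rank\nabla^2f\le w$ on the open set of Definition~\ref{def:regular}.
\end{lemma}
\begin{proof}
Fix a point and regard each side as one party. Let $\xi\in\mathbb R^X$ be a direction along which all crossing words of the first side have derivative zero. Let $\xi'\in\mathbb R^Y$ be such a direction for the crossing words of the second side. By induction and the chain rule, every crossing word has derivative zero along both $\xi$ and $\xi'$. A second induction shows that $\partial_\xi\partial_{\xi'}$ vanishes on every crossing word, and then on $f$. Thus the bilinear form $\nabla^2f$ vanishes on a pair of subspaces whose codimensions sum to at most $w$.
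\end{proof}

We now find a tractable matrix in the Hessian of one posterior. Set aside five nodes $u,v,s_1,s_2,s_3$. Call the remaining nodes \emph{ordinary}, and let $O$ be the set of them. Let $O_1,O_2\subseteq O$ be disjoint. From now on, $X$ consists of scores $B_i(G)$ with $i\in O_1$ and $G\subseteq O-i$. Likewise, $Y$ consists of scores $B_j(G)$ with $j\in O_2$ and $G\subseteq O-j$. We write $X_i$ and $Y_j$ for the corresponding families of parent sets.

For $x,z:2^O\to\mathbb R$, define matrices with rows $T\subseteq O$ and with columns $X$ and $Y$, respectively:
\begin{align*}
\Phi(x)_{T,(i,G)}&=x(T-i)\,q_i\bigl((T-i)\cup\{u,s_1\}\bigr)\,[G\subseteq T-i]&&\text{if }i\in T,\\
\Psi(z)_{T,(j,G)}&=z(T+j)\,q_j\bigl(T\cup\{u,s_1,s_2\}\bigr)\,[G\subseteq T]&&\text{if }j\notin T.
\end{align*}
All other entries are zero.

\begin{lemma}\label{lem:gadget}
If the prior is admissible, then for all $x,y,z:2^O\to\mathbb R$,
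\[
\rank\bigl(\Phi(x)^{\mathsf T}\diag(y)\Psi(z)\bigr)\le w+2.
\]
\end{lemma}
\begin{proof}
Put $Z_1=Z_{uv}$, $Z_0=Z-Z_1$ and $f=Z_1/Z$. Differentiating $Z_1=fZ$ twice shows that
\[
\Delta=Z_0\nabla^2Z_1-Z_1\nabla^2Z_0
\]
differs from $Z^2\nabla^2f$ by a matrix of rank at most two. By Lemma~\ref{lem:abelson}, the minors of $\Delta$ of order $w+3$ vanish on an open set. They are polynomials, so they vanish for all real scores, including negative ones.

We may moreover prescribe the three tables $A_{s_h}$ arbitrarily. If $d=n-1$, this follows by inverting the zeta transform. Otherwise the prior is algebraically independent. The minors have integer coefficients as polynomials in $(q,B)$, so they vanish identically in $q$ as well. We can then give $s_h$ the single nonzero score $B_{s_h}(\emptyset)=1$ and replace $q_{s_h}$ by any table.

Let $\theta>0$, and let $x',z':2^O\to\mathbb R$ be functions to be chosen below. For $T\subseteq O$ set
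\begin{align*}
A_{s_1}(T+u)&=x'(T)\,\theta^{-|T\cap O_1|},\\
A_{s_2}(T+u+s_1)&=y(T)\,\theta^{|T\cap O_1|-|T\cap O_2|},\\
A_{s_3}(T+u+s_1+s_2)&=z'(T)\,\theta^{|T\cap O_2|}.
\end{align*}
Also set $A_{s_1}(\{v\})=A_{s_2}(\{v,s_1\})=A_{s_3}(\{v,s_1,s_2\})=1$. All other entries of these tables are zero. The nonzero scores of $u$ and $v$ are $B_u(\emptyset)=B_v(\emptyset)=B_v(\{u\})=1$. We evaluate $\Delta$ at the point where the nonzero scores of each ordinary node $i$ are
\[
B_i(\emptyset)=1,\qquad B_i(\{s_1\})=-1,\qquad B_i(\{s_3\})=1.
\]

The three tables allow only two kinds of orders. Those of the first kind have $u\prec s_1\prec s_2\prec s_3\prec v$. Those of the second kind begin with $v,s_1,s_2,s_3$. With the factor $q_v(L_v)$ for node $v$, the first kind sums to $Z_1$, and the two kinds together sum to $Z_0$. So the second kind sums to $Z_2=Z_0-Z_1$. These statements hold for all values of the ordinary scores, and
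\[
\Delta=Z_2\nabla^2Z_1-Z_1\nabla^2Z_2.
\]

At our point, an ordinary node $i$ has factor $0$ if it lies between $s_1$ and $s_3$, and factor $q_i(L_i)$ otherwise. Hence $Z_2>0$. Neither $Z_2$ nor $\nabla^2Z_2$ depends on $\theta$. In an order of the first kind, the exponent of $\theta$ counts the nodes of $O_1$ between $s_1$ and $s_2$ and the nodes of $O_2$ between $s_2$ and $s_3$. Thus $Z_1$ does not depend on $\theta$ at our point either.

Consider the entry of $\nabla^2Z_1$ for $B_i(G)$ and $B_j(G')$. Differentiation replaces the factors of $i$ and $j$ by $q_i(L_i)[G\subseteq L_i]$ and $q_j(L_j)[G'\subseteq L_j]$. No other ordinary node can lie between $s_1$ and $s_3$ in a nonzero term. The entry is therefore a polynomial in $\theta$ of degree at most two. Its quadratic term comes from the orders in which $s_1,i,s_2,j,s_3$ are consecutive.

Group these orders by $T=L_{s_2}\cap O$. The arrangements of the nodes before $s_1$ have a positive total weight $a(T-i)$ that depends only on $T-i$. The arrangements after $s_3$ have a positive total weight $a'(T+j)$ that depends only on $T+j$. Choose $x'=x/a$ and $z'=z/a'$. Then $\Delta/(Z_2\theta^2)$ tends to $\Phi(x)^{\mathsf T}\diag(y)\Psi(z)$ as $\theta\to\infty$. The rank bound passes to the limit.
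\end{proof}

\subsection{The Scores of a Single Processor}

Our next aim is to show that a processor with little communication keeps most of its private scores inside small up-sets. We use an observation from the theory of matrix spaces of bounded rank \citep{flanders1962}.

\begin{lemma}\label{lem:flanders}
If $L_0$ has maximum rank in a linear space of real matrices, then every $L$ in the space maps the kernel of $L_0$ into the image of $L_0$.
\end{lemma}
\begin{proof}
Suppose $L_0\alpha=0$ and $L\alpha$ is outside the image of $L_0$. For small $\delta\ne0$, the image of $L_0+\delta L$ contains $L\alpha$ and vectors close to a basis of the image of $L_0$. Its dimension is then too large.
\end{proof}

The following lemma separates the contributions of the different nodes. It is the source of the factor $\log n$: after one common set of rows is removed, the ranks for all nodes must fit into a single budget.

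\begin{lemma}\label{lem:separate}
Suppose $\Phi(x)^{\mathsf T}\diag(y)\Psi(z)$ has rank at most $\rho$ for all $x,y,z$. Then there are families $\cR_1,\cR_2$ that together contain all but at most $2\rho$ subsets of $O$ and satisfy
\[
\sum_{i\in O_1}\rk\bigl(\{T-i:i\in T\in\cR_1\},X_i\bigr)\le\rho,\qquad
\sum_{j\in O_2}\rk\bigl(\{T\in\cR_2:j\notin T\},Y_j\bigr)\le\rho.
\]
\end{lemma}
\begin{proof}
Fix generic $x$ and $z$, so that every set of rows of $\Phi(x)$ or $\Psi(z)$ has the largest rank it can have. Choose $y$ to maximize the rank of the product. The left and right kernels of this product have codimension at most $\rho$. Let $\alpha$ and $\beta$ belong to them. By Lemma~\ref{lem:flanders}, $(\Phi(x)\alpha)^{\mathsf T}\diag(y')\Psi(z)\beta=0$ for every $y'$. So $\Phi(x)\alpha$ and $\Psi(z)\beta$ have disjoint supports.

Let $\cR_2'$ be the union of the supports of all these vectors $\Phi(x)\alpha$, and let $\cR_1'$ be its complement. The rows $\cR_1'$ of $\Phi(x)$ annihilate the left kernel. The rows $\cR_2'$ of $\Psi(z)$ annihilate the right kernel. Both sets of rows therefore have rank at most $\rho$.

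Restrict $\Phi$ to the rows $\cR_1'$, and let $K$ and $Q$ be the kernel and image of the restricted $\Phi(x)$. The \emph{leading set} of a nonzero vector is its last nonzero position in the binary order. The vectors of $Q$ have $\dim Q\le\rho$ leading sets in all. Delete these from $\cR_1'$ to obtain $\cR_1$.

Write $\alpha=(\alpha_i)_{i\in O_1}$ with $\alpha_i\in\mathbb R^{X_i}$, and put
\[
K_i=\{\alpha_i:\alpha\in K,\ \alpha_h=0\text{ for all }h>i\}.
\]
Then $\sum_i\dim K_i=\dim K\ge|X|-\rho$. Take $\alpha$ as in the definition of $K_i$. Suppose that $i\in T\in\cR_1'$ and $\sum_{G\subseteq T-i}\alpha_i(G)\ne0$. Let $e$ be the indicator function of the single set $T-i$. Since $\Phi$ is linear in its argument, Lemma~\ref{lem:flanders} gives $\Phi(e)\alpha\in Q$. This vector is nonzero at $T$, and it is supported on sets $(T-i)+h$ with $h\le i$. Its leading set is thus $T$, so $T\notin\cR_1$.

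Hence $K_i$ lies in the kernel of the $i$th inclusion matrix of the first sum. That sum is at most $\sum_i(|X_i|-\dim K_i)\le\rho$.

The argument for $\Psi$ and $\cR_2'$ is the same with the binary order reversed. One takes $e$ to be the indicator of $T+j$. The resulting vector is supported on sets $(T+j)-h$ with $h\le j$, among which $T$ is the smallest.
\end{proof}

Now let $O_1,O_2$ partition $O$, with $|O_1|,|O_2|\ge n/3$. Each ordinary node has $b=\sum_{h\le d}\binom{n-6}{h}$ permitted parent sets inside $O$. Deleting the five special nodes from a parent set shows that $b\ge M/(32n)$. Therefore
\begin{equation}\label{eq:count}
|O_1|\,b\ge M/96,\qquad|O_2|\,b\ge M/96.
\end{equation}
Let $w_r$ be the number of words that processor $r$ sends or receives, and put
\[
\rho_r=w_r+2,\qquad\delta_r=512\rho_r/N+384|E_r|/M+2e^{-n/24}.
\]
For $i\in O_1$, let $X_{r,i}$ be the family of $G\subseteq O-i$ such that only $r$ evaluates $B_i(G)$.

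\begin{lemma}\label{lem:upsets}
Suppose the prior is admissible. For each processor $r$ there are up-sets $\cU_{r,i}\subseteq2^{O-i}$, $i\in O_1$, such that
\[
\mu(\cU_{r,i})\le\delta_r\quad\text{for all }i,\qquad\sum_{i\in O_1}|X_{r,i}\setminus\cU_{r,i}|\le\rho_r.
\]
\end{lemma}
\begin{proof}
Separate $r$ from the other processors. Take $X_i=X_{r,i}$. For $j\in O_2$, let $Y_j$ consist of the permitted $G\subseteq O-j$ such that $r$ does not evaluate $B_j(G)$. By Lemma~\ref{lem:gadget}, we can apply Lemma~\ref{lem:separate} with $\rho=\rho_r$.

We first show that $\cR_2$ is small. Put $\cS_j=\{T\in\cR_2:j\notin T\}$, a family on the ground set $O-j$. By \eqref{eq:harris}, the down-set $\cD(\cS_j)$ contains at least $b|\cS_j|/2^{n-6}$ permitted parent sets. Over all $j$, at most $|E_r|$ permitted sets are missing from the families $Y_j$. Lemma~\ref{lem:std} now gives
\[
\sum_{T\in\cR_2}|O_2\setminus T|=\sum_{j\in O_2}|\cS_j|\le2^{n-6}(\rho_r+|E_r|)/b.
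\]
By Hoeffding's inequality, the sets $T\subseteq O$ with $|O_2\setminus T|<|O_2|/4$ have density at most $e^{-n/24}$. Together with \eqref{eq:count}, this yields
\[
|\cR_2|/2^{n-6}\le384(\rho_r+|E_r|)/M+2e^{-n/24}.
\]

For $i\in O_1$, the family $\cS_i=\{T-i:i\in T\in\cR_1\}$ omits at most $|\cR_2|+2\rho_r$ of the $2^{n-6}$ subsets of $O-i$. Let $\cU_{r,i}$ be the complement of $\cD(\cS_i)$. Its density is at most $\delta_r$. Finally, $\sum_i|X_{r,i}\cap\cD(\cS_i)|\le\sum_i\rk(\cS_i,X_{r,i})\le\rho_r$.
\end{proof}

\subsection{Total Communication}

We combine these up-sets as in Theorem~\ref{thm:explicit}. Put $\rho=\sum_r\rho_r$ and $\sigma=\sum_r\delta_r$. If $\eps\le1$ and $p\le e^{n/24}/2$, then
\begin{equation}\label{eq:sigma}
\rho=2W+2p,\qquad\max\{1,\rho/N\}\le\sigma\le C_1(1+\rho/N),
\end{equation}
where $C_1=769$. We set $\eps_0=4^{-2C_1}/288$.

Suppose that some processors are declared \emph{heavy} and the others \emph{light}. Suppose also that, for every $i\in O_1$, the sets outside $\bigcup_{r\text{ light}}\cU_{r,i}$ have density at least $\beta$. These sets form a down-set. By \eqref{eq:harris} and \eqref{eq:count}, they account for at least $\beta M/96$ scores. Each such score is evaluated more than once, or is evaluated by a heavy processor, or lies in $X_{r,i}\setminus\cU_{r,i}$ for a light $r$. Hence
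\begin{equation}\label{eq:master}
\frac{\beta}{96}\le\eps+\sum_{r\text{ heavy}}\frac{|E_r|}{M}+\frac{\rho}{M}.
\end{equation}

For any $p'\le p$ we may merge the processors into $p'$ groups of nearly equal size. This preserves regularity, increases neither $W$ nor the redundancy, and at most doubles $\gamma$.

\begin{theorem}\label{thm:lower}
Fix $\gamma$. Let the prior be admissible, $p\ge n$ and $\eps\le\eps_0$. Every regular $\gamma$-balanced algorithm with redundancy $\eps$ has $W=\Omega(N\log(1+\Lambda))$.
\end{theorem}
\begin{proof}
Merge to $n$ processors. Declare $r$ heavy if $\delta_r>1/2$. There are at most $2\sigma$ heavy processors, and each evaluates at most $2\gamma M/n$ scores. By \eqref{eq:harris} we may take $\beta=4^{-\sigma}$, since $\prod_{r\text{ light}}(1-\delta_r)\ge4^{-\sigma}$. Then \eqref{eq:master} gives
\begin{equation}\label{eq:trade}
4^{-\sigma}/96\le\eps+4\gamma\sigma/n+\rho/M.
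\end{equation}

If $\rho\le N$, then $\sigma\le2C_1$, and the left side is at least $3\eps_0$. For large $n$ this forces $\rho\ge\eps_0M$. So $\rho\ge\eps_0N$ in all cases.

Next, each of $\eps$, $1/n$ and $N/M$ is at most $1/\Lambda$. By \eqref{eq:sigma}, the right side of \eqref{eq:trade} is at most $(2+4\gamma)\sigma/\Lambda$. Thus
\[
8^\sigma\ge\sigma4^\sigma\ge\frac{\Lambda}{96(2+4\gamma)},
\]
and \eqref{eq:sigma} gives $\rho/N\ge(\log\Lambda)/(3C_1)-O(1)$. The two bounds together show that $\rho=\Omega(N\log(1+\Lambda))$. The theorem follows because $W\ge\rho/2-n$ and $N\ge n^2$.
\end{proof}

With very many processors the up-sets are tiny. A tiny up-set loses almost all its weight slightly below the middle of the lattice, and this leads to a stronger bound.

\begin{theorem}\label{thm:many}
Under the assumptions of Theorem~\ref{thm:lower}, if $p\ge n^{6\sqrt n}$ then $W=\Omega(M)$.
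\end{theorem}
\begin{proof}
By Theorem~\ref{thm:lower} we may assume $M\ge2^n$. Merge to $p'=\lceil n^{6\sqrt n}\rceil=2^{o(n)}$ processors. It suffices to prove $\rho=\Omega(M)$, so assume $\rho\le M$. Then $\sigma\le n^2$ by \eqref{eq:sigma}.

Declare $r$ heavy if $\delta_r>1/\sqrt{p'}$. There are at most $n^2\sqrt{p'}$ heavy processors, and they evaluate $o(M)$ scores in all. Put $\eta=2^{-1-1/\sqrt n}$. For light $r$, inequality \eqref{eq:bias} gives
\[
\mu_\eta(\cU_{r,i})\le\delta_r^{1+1/\sqrt n}\le\delta_r/n^3.
\]
So the family $\cD$ of sets outside $\bigcup_{r\text{ light}}\cU_{r,i}$ has $\mu_\eta(\cD)\ge1/2$. Since $0\le1-2\eta\le1/\sqrt n$, the Cauchy--Schwarz inequality gives
\[
\mu_\eta(\cD)^2\le\mu(\cD)\bigl(1+(1-2\eta)^2\bigr)^n\le e\,\mu(\cD).
\]
We may therefore take $\beta=1/11$ in \eqref{eq:master}. This yields $\rho/M\ge1/1056-\eps_0-o(1)$.
\end{proof}

\subsection{Repeated Evaluation of Scores}

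The last two theorems need small redundancy, since they rely on scores that are private to one processor. A random division into two sides removes this requirement.

\begin{theorem}\label{thm:repeat}
Let $d\ge n/2$, let the prior be admissible, and let $\gamma\ge1$ and $p\ge2^{15}\gamma^2$. Every regular $\gamma$-balanced algorithm has $W\ge2^{n-O(\gamma)}-2$, whatever its redundancy.
\end{theorem}
\begin{proof}
Draw two scores $B_i(G)$ and $B_j(G')$ independently and uniformly. Call the pair \emph{usable} if $i,j$ are distinct ordinary nodes and $G,G'\subseteq O-i-j$. This has probability at least $\frac12\cdot64^{-2}=2^{-13}$. Some processor evaluates both scores with probability at most $\sum_r(|E_r|/M)^2\le\gamma^2/p\le2^{-15}$. The expected number of processors that evaluate either score is at most $2\gamma$. This number exceeds $2^{16}\gamma$ with probability at most $2^{-15}$. Hence at least $2^{-14}M^2$ usable pairs are evaluated by disjoint sets of processors of total size $O(\gamma)$.

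Put each processor on a random side. For each such pair, with probability $2^{-O(\gamma)}$ the first score is evaluated only on the first side and the second only on the second. Since $M\ge n2^{n-2}$, averaging gives a division, nodes $i\ne j$, and families $X_i,Y_j\subseteq2^{O-i-j}$ private to the respective sides, with
\[
|X_i|\,|Y_j|\ge2^{2n-O(\gamma)}.
\]

Let $\cS=\cU(X_i)\cap\cU(Y_j)$, with the up-sets of Lemma~\ref{lem:std} taken on the ground set $O-i-j$. By \eqref{eq:harris}, $|\cS|\ge2^{n-O(\gamma)}$. Apply Lemma~\ref{lem:gadget} with $O_1=\{i\}$, $O_2=\{j\}$, $x=z=1$, and $y$ the indicator of $\{S+i:S\in\cS\}$. The selected rows of $\Phi$ are linearly independent, and so are those of $\Psi$. The product therefore has rank $|\cS|$.
\end{proof}

We can now collect the upper and lower bounds.

\begin{theorem}\label{thm:main}
Fix $\gamma\ge\gamma_0$ and let the prior be admissible. Let $W^*$ be the least number of words sent by a regular $\gamma$-balanced algorithm with redundancy $\eps$. The following bounds hold, with constants depending only on $\gamma$.
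\begin{enumerate}
\item[(a)] If $M\ge2^n$, $n\le p\le2^{\sqrt n/\log n}$ and $\eps\le\eps_0$, then
\[
W^*=\Theta\bigl(2^n\log(1+\min\{M/2^n,1/\eps\})\bigr).
\]
\item[(b)] If $d\ge n/2$, $n\le p\le2^{\sqrt n/\log n}$ and $\eps\ge\eps_0$, then $W^*=\Theta(2^n)$.
\item[(c)] If $n\le p\le M$, $\eps\le\eps_0$, and either $M\le2^n$ or $p\ge n^{6\sqrt n}$, then $W^*=\Theta(M)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}. Part (b) follows from Theorem~\ref{thm:upper} with redundancy $\eps_0$ and from Theorem~\ref{thm:repeat}. The lower bounds in (c) are Theorems~\ref{thm:lower} and~\ref{thm:many}. For the upper bound in (c), divide the scores evenly and send them all to one processor.
\end{proof}

\section{Discussions and Conclusions}

We have determined the communication cost of exact edge posteriors for regular algorithms with evenly distributed scores, over a wide range of parameters. With unrestricted in-degree, one evaluation per score and $n\le p\le2^{\sqrt n/\log n}$, the $\Theta(n2^n\log p)$ words of ParaREBEL can be reduced to $\Theta(2^n\log n)$ and no further. The logarithm has the same origin in both bounds. Small up-sets of total density $\lambda$ cost about $\lambda2^n$ words to serve. At best they leave an $e^{-\Theta(\lambda)}$ fraction of the $n2^{n-1}$ scores uncovered, and those scores must be sent or evaluated again.

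The results have several limits. They are asymptotic, and the constants are far too large to predict behavior at $n\approx30$. The lower bounds concern exact computation with independent scores. They do not cover approximation, or methods that exploit relations among the scores of a particular data set. For constant $d$ they are only polynomial in $n$, as they must be when local computation is free. Our algorithm uses subtraction in Lemma~\ref{lem:trim}, and we have not analyzed its numerical stability.

Two questions remain. One is whether the bounds for $d<n-1$ hold for the uniform order prior. The other is the precise growth of the optimum as $\log p$ passes from $\sqrt n/\log n$ to $6\sqrt n\log n$.

\end{document}
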